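# The likelihood ratio test for inefficiency in normal/gamma and stable/gamma stochastic frontier models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the null limit law of the likelihood ratio statistic for the absence of inefficiency in the normal/gamma stochastic frontier model. The design is bounded and nonsingular, the noise standard deviation is kept above a fixed fraction of the residual standard deviation, and both gamma parameters are unrestricted. The limit is finite but stochastically larger than the usual chi-square mixture. It is an explicit functional of a normal variable, which carries the skewness, and an independent Poisson process, which carries the most negative residuals. Against alternatives that respect the noise restriction and have bounded standardized gamma scale, the test is consistent whenever any test is. At a fixed scale it detects a gamma shape $n^{-\varrho}$ for every $\varrho<1$, whereas the skewness test fails for $\varrho>1/2$. In the location model with stable noise of index $1<\alpha<2$, the statistic diverges under the null.

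## 1 Introduction

Consider the stochastic frontier model (SFM)
$$
Y_j=X_j\beta+\varepsilon_j,\qquad \varepsilon_j=v_j-u_j,\qquad j=1,\dots,n, \tag{1}
$$
where $v_j$ is noise and $u_j\ge0$ is inefficiency. In the normal/gamma SFM of Stevenson (1980) and Greene (1990), $v_j\sim\mathcal N(0,\sigma_v^2)$ and $u_j\sim\mathcal G(p,c)$, with shape $p$ and scale $c$. Papadimitriou, Meintanis, Andrade and Tsionas (2022) give specification tests for this model and its stable/gamma extension. Their consistency proof requires the estimates to have positive limits. Yet one of their fits to bank data has $\widehat p=1.8\times10^{-7}$ and $\widehat c\approx6$. Such a fit raises a prior question: is there any inefficiency at all?

For half-normal inefficiency the answer is classical. The skewness test (Schmidt and Lin, 1984; Coelli, 1995) and the likelihood ratio test are asymptotically equivalent, and the latter has null limit $\frac12\chi_0^2+\frac12\chi_1^2$ (Lee, 1993; Rotnitzky et al., 2000). Residuals with the wrong skewness make least squares a local maximum of the likelihood (Waldman, 1982; see also Horrace and Wright, 2020). Zhang (2026) gives local expansions for panels under a sub-Gaussian condition that excludes the gamma law. For the normal/gamma model, whose numerical difficulties were documented by Ritter and Simar (1997), we know of no derivation of the null law.

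Existing theory does not supply one. The scale $c$ is unidentified under the null, as in Davies (1977), but the Fisher information for $p$ at $p=0$ is infinite for every $c$. Results based on square integrable scores, such as those of Liu and Shao (2003), therefore do not apply. Moreover the parameter set is not compact, which in normal mixtures makes the statistic diverge (Hartigan, 1985).

The closest work concerns sparse mixtures. Ingster (1997), Cai, Jeng and Jin (2011) and Ditzhaus and Janssen (2018) obtain non-Gaussian limits for likelihood ratios of two simple hypotheses. Cai and Wu (2014) compute detection boundaries, and Li and Fithian (2020) show that the maximum attains them for many heavy-tailed signals. Battey, McCullagh and Xiang (2024) maximize over the weight of a fixed heavy-tailed component, and relate positivity of the estimate to positivity of a stable variable. We borrow that observation in Corollary 1.

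Here we maximize over all parameters. The limit is produced by gamma scales that tend to zero, and it has a Gaussian part and a Poisson part. The two parts add only when $c/\sigma_v\sim(2+\sqrt2)/\sqrt{2\log n}$.

Section 2 gives the limit law, Section 3 studies power, and Section 4 treats stable noise. Section 5 concludes. Proofs are in A.1–A.7.

## 2 Test for the normal/gamma SFM

### 2.1 Test statistic

All $v_j$ and $u_j$ are independent. The row vectors $X_j$ are nonrandom, have fixed dimension and have first entry 1. We assume
$$
\sup_j|X_j|<\infty,\qquad \liminf_n\lambda_{\min}\Big(n^{-1}\sum_jX_j^\top X_j\Big)>0. \tag{2}
$$
With the convention that $u=0$ when $p=0$, the null hypothesis is $\mathcal H_0:p=0$.

Let $L_n$ be the log-likelihood and $\widehat\sigma^2$ the mean squared least squares residual. For $p<1$ the likelihood is unbounded as $\sigma_v\to0$, so some restriction is necessary. Fix any $\eta\in(0,1)$ and put
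$$
LR_n=2\Big\{\sup_{\beta,\ \sigma_v\ge\eta\widehat\sigma,\ p\ge0,\ c>0}L_n-\sup_{\beta,\ \sigma_v>0,\ p=0}L_n\Big\}. \tag{3}
$$
This statistic is unchanged by rescaling $Y$ or adding a linear function of $X$. Its null law is thus free of parameters, and exact critical values can be simulated.

Let $N$ be a unit rate Poisson process on $(0,\infty)$. For $\frac12<a<1$ and $s\ge0$ define
$$
\ell(a,s)=a\int_0^\infty\{N(t)-t\}\frac{s^a}{s^a+t^a}\frac{dt}t-\frac{\pi s}{\sin\{\pi(1-a)/a\}}. \tag{4}
$$
The subtracted term equals $\int_0^\infty[(s/t)^a-\log\{1+(s/t)^a\}]\,dt$. Hence $\ell(a,s)$ is the log-likelihood ratio of the intensity $1+(s/t)^a$ against the intensity 1.

**Theorem 1.** *Assume (2) and $\mathcal H_0$. Let $Z\sim\mathcal N(0,1)$ be independent of $N$, and let $a_*=1/\sqrt2$. Then $LR_n$ converges in distribution to the almost surely finite variable*
$$
\mathcal T=\max\Big\{Z_+^2+2\sup_{s\ge0}\ell(a_*,s),\ \ 2\sup_{a_*\le a<1,\ s\ge0}\ell(a,s)\Big\}. \tag{5}
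$$

The limit depends neither on $\eta$ nor on the design. The variable $Z_+^2=\max(Z,0)^2$ alone has the law $\frac12\chi_0^2+\frac12\chi_1^2$.

**Corollary 1.** *Under the assumptions of Theorem 1:*

(a) *$\liminf P(LR_n>x)>P(Z_+^2>x)$ for every $x>0$.*

(b) *$\liminf P(LR_n>0\mid\text{the least squares residuals have positive skewness})\ge1-1/\sqrt2$.*

(c) *If (3) is further restricted to $c\ge c_0\widehat\sigma$ for a constant $c_0>0$, the statistic tends to zero in probability.*

By (a), the customary critical values are asymptotically too small. By (b), the normal/gamma likelihood finds inefficiency in at least 29% of large null samples with the wrong skewness. By (c), confining $c$ to a compact subset of $(0,\infty)$ makes the limit degenerate.

### 2.2 The role of the gamma scale

The following informal account explains (5). Standardize the error and reverse its sign. To first order in $p$, its density divided by the standard normal density is $1+g(y)$, where
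$$
g(y)=p\int_0^\infty\Big\{e^{yu-u^2/2}-1-yu-\tfrac12(y^2-1)u^2\Big\}e^{-u/c}\frac{du}u. \tag{6}
$$
For small $c$, $g$ is close to $pc^3(y^3-3y)/3$ in the body of the distribution. Beyond $y=1/c$ it grows like $p\exp\{(y-1/c)^2/2\}$.

Write $c=k/\sqrt{2\log n}$ with $k>1$, and put $a=1-1/k$. Up to factors $n^{o(1)}$, the skewness responds at $p=n^{-1/2}$, and the extreme observations respond at $p=n^{-a^2}$. The two thresholds agree at $k=2+\sqrt2$, that is, at $a=a_*$.

For smaller $k$ only the skewness matters, and for larger $k$ only the extremes do. At the crossing, a change of $o(1)$ in $k$ moves the ratio of the two signals through all of $(0,\infty)$. There they can be maximized separately, which produces the sum in (5).

## 3 Power

Consider a sequence of normal/gamma models, scaled so that $\sigma_{v,n}^2+p_nc_n^2=1$. Let $H_n$ be the Hellinger distance between the centered error and $\mathcal N(0,1)$. The likelihood ratio test is taken with its exact critical values.

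**Theorem 2.** *Assume (2), $\sup_nc_n<\infty$ and $\liminf\sigma_{v,n}>\eta$.*

(a) *The power of the likelihood ratio test tends to one at every level if and only if $nH_n^2\to\infty$. This condition is necessary for any sequence of tests to have both error probabilities tending to zero.*

(b) *Let $p_n=n^{-\varrho}$ with $\varrho>0$. If $c_n=k/\sqrt{2\log n}$ with $k>0$ fixed, put*
$$
\varrho_*=\max\{\tfrac12,(1-1/k)_+^2\}.
$$
*If $c_n$ is constant, put $\varrho_*=1$. For $\varrho<\varrho_*$ the likelihood ratio test is consistent. For $\varrho>\varrho_*$ no test has limiting power above its level.*

(c) *If $\sqrt n\,p_nc_n^3\to0$, the limiting power of the residual skewness test equals its level.*

Thus, for consistency, nothing is lost by not knowing $(p,c)$. When $k>2+\sqrt2$ or $c_n$ is constant, there is a range $\frac12<\varrho<\varrho_*$ in which the likelihood ratio test is consistent and the skewness test is powerless. In this range most firms are practically efficient and a few are markedly inefficient.

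## 4 Test for the stable/gamma SFM

Now let $v_j$ have characteristic function $e^{-|\kappa t|^\alpha}$, and consider the location model $Y_j=\beta+v_j-u_j$. Let $LR_n^{S}$ be the likelihood ratio statistic for $p=0$. Under both hypotheses $\beta$ is unrestricted and $(\alpha,\kappa)$ ranges over a compact subset of $(1,2)\times(0,\infty)$. Under the alternative $p\ge0$ and $c>0$ are unrestricted.

**Theorem 3.** *If $p=0$ and the true $(\alpha,\kappa)$ is interior to its parameter set, then $LR_n^S\to\infty$ in probability.*

So the finiteness in Theorem 1 depends on the noise law. In the stable/gamma model, any fixed critical value declares inefficiency with probability tending to one when there is none.

## 5 Conclusions

In the normal/gamma SFM, the evidence for inefficiency near the null consists of the skewness and the most negative residuals. The likelihood ratio uses both and remains bounded in probability under the null.

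We have no finite-sample error bound for (5), and the expansions below suggest that convergence is only logarithmic. In applications, critical values should therefore be simulated from the exact null law of (3). The rate of divergence in Theorem 3 remains open.

# Appendices

## A.1 Notation and empirical bounds

By invariance, under $\mathcal H_0$ we may take $\beta=0$ and $\sigma_v=1$. Then the $W_j=-Y_j$ are independent standard normal variables. Let $\phi$ and $\Phi$ be their density and distribution function, and put $\bar\Phi=1-\Phi$. Define $b$ by $n\bar\Phi(b)=1$, so that $b^2\sim2\log n$ and $e^{-b^2/2}\asymp b/n$. Put $\delta=n^{-1/2}$ and $\nu=0.502$.

We write $A\lesssim A'$, or $A=O_*(A')$, if $|A|\le Cb^CA'$ for large $n$. Constants may depend on the design, on $\eta$, and on the constants $K$ and $\bar c$ below. Estimates are uniform in the model parameters.

Let
$$
D_i(y)=\sum_jX_{ji}\{\mathbf 1(W_j>y)-\bar\Phi(y)\},\qquad D=D_1.
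$$
Let $\Omega_K$ be the event that $\max|W_j|\le B:=b+K/b$ and
$$
|D_i(y)|\le K\min\big\{(n\Phi\bar\Phi)^\nu,\ \sqrt n(\Phi\bar\Phi)^{1/4}\big\}(y)\quad\text{for all }i,y. \tag{7}
$$

Then $\lim_{K\to\infty}\liminf_nP(\Omega_K)=1$. Indeed, with $t=\bar\Phi(y)$, the process $D_i/(1-t)$ is a martingale in $t$ with variance at most $Cnt/(1-t)$. Apply Doob's inequality on the dyadic subintervals of $(0,1/2]$. The resulting series converges over all $t$ for the second weight, and over $t\ge t_0/n$ for the first. With probability at least $1-t_0$ no observation has $t<t_0/n$, and then $|D_i|\le Cnt$ in that range. The case $y<0$ is symmetric, and $n\bar\Phi(B)\to e^{-K}$.

For given $(p,c)$ put
$$
q=pc^3,\qquad k=cb,\qquad Q(y)=e^{(y-1/c)_+^2/2},\qquad w=qQ,\qquad V(J)=\sup_Jn\phi w^2.
$$
Fix $\bar c\ge2$. Call $(p,c)$ *admissible* if
$$
c\le\bar c,\qquad 1-pc^2\ge\eta^2/8,\qquad q\lesssim\delta,\qquad w(b)\lesssim1.
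$$
The constants in the last two bounds are fixed large enough to cover the pairs arising below.

The function $\phi Q^2$ equals $\phi$ on $(-\infty,1/c]$ and is log-convex on $[1/c,\infty)$. Hence admissible pairs satisfy $V([-B,B])\lesssim nq^2+w(b)^2\lesssim1$.

On $\Omega_K$, a subinterval of $[-B,B]$ of length $1/b$ containing $y$ holds $O_*(n\phi(y))$ observations. Both $\phi$ and $Q$ vary by bounded factors over it. So for every interval $J\subset[-B,B]$,
$$
\sum_{W_j\in J}w(W_j)^2\lesssim V(J). \tag{8}
$$
If $|h|+|h'|\lesssim w$ on $J$, integration by parts and (7) give
$$
\sum_{W_j\in J}X_{ji}h(W_j)-\sum_jX_{ji}\int_Jh\phi\ \lesssim\ n^{0.002}V(J)^{1/2}. \tag{9}
$$

## A.2 Localization

A *candidate* is a parameter value with $\sigma_v\ge\eta/2$. Let $f_j$ be the density it assigns to $W_j$, and let $h_j^2=\int(\sqrt{f_j}-\sqrt\phi)^2$.

**Lemma 1.** (a) *With probability tending to one, every candidate with likelihood at least $\prod\phi(W_j)$ has $\sum h_j^2\le b^6$.*

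(b) *If $\sum h_j^2\lesssim1$, then $f_j$ is the density of $X_j\gamma+\omega\xi$, where $|\gamma|+|\omega-1|\lesssim\delta$. After $c$ is replaced by $c/\omega$, one of the following holds, with $v\sim\mathcal N(0,1)$ and $u\sim\mathcal G(p,c)$:*

- (I) *$\xi=(1-pc^2)^{1/2}v+u-pc$, and $(p,c)$ is admissible.*
- (II) *$\xi=v+u$, with $c\ge1/2$, $p\log(2+c)\lesssim\delta$ and $p\lesssim e^{2b}/n$.*

*Proof of (a).* We use an entropy argument of the kind in Ghosal and van der Vaart (2001), working on the event $\max|W_j|\le2b$.

The convolution of a log-concave density with a unimodal law is unimodal (Ibragimov, 1956). So $f_j(y)=f(y-X_j\gamma)$ for some $\gamma$, where $f$ has mode 0 and $f(y)\le\min(C,1/|y|)$. By (2), a fraction $c_1>0$ of the indices have $|X_j\gamma|\ge c_1|\gamma|$. If $|\gamma|\ge4b/c_1$, the log-likelihood is therefore at most $Cn-c_1n\log(2b)$. Since $\sum\log\phi(W_j)=O_P(n)$, we may assume $|\gamma|<4b/c_1$.

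Fourier inversion gives
$$
|f^{(m)}|\le\int|t|^me^{-\eta^2t^2/8}dt\le Cm!.
$$
On each of $O(b)$ unit intervals, approximate $f$ by a Taylor polynomial of degree $O(\log n)$. Round its coefficients, and $\gamma$, to multiples of $n^{-3}$. This divides the candidates into $\exp\{O(b^5)\}$ cells, within which each $f_j$ varies by at most $n^{-2}$ on $[-2b,2b]$.

From each cell that contains a candidate with $\sum h_j^2>b^6$, choose one such candidate $(f_j^\circ)$. By Markov's inequality,
$$
P\Big\{\prod(f_j^\circ+n^{-2})(W_j)\ge\prod\phi(W_j)\Big\}\le\prod\int\sqrt{(f_j^\circ+n^{-2})\phi}\le e^{C-b^6/2}.
$$
A union bound proves (a).

*Proof of (b).* With $m_j=-X_j\beta$, the characteristic function of $f_j$ is $\exp\{A_j(t)-t^2/2\}$, where
$$
A_j(t)=\mathrm itm_j+(1-\sigma_v^2)t^2/2-p\log(1-\mathrm ict).
$$
It differs from $e^{-t^2/2}$ by at most $2h_j$. By continuity in $t$, we have $|A_j(t)|\le Ch_j$ on $[0,2]$ whenever $h_j$ is below a small absolute constant. This condition holds for all but $O_*(1)$ indices.

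Some index $j_0$ has $h_{j_0}\lesssim\delta$. For it,
$$
\operatorname{Im}\{2A(1)-A(2)\}=p(2\arctan c-\arctan2c)\asymp p\min(c^3,1),
$$
$$
\operatorname{Re}\{A(2)-4A(1)\}=\frac p2\log\frac{(1+c^2)^4}{1+4c^2}\asymp p\log(2+c)\qquad(c\ge1).
$$
If $c\le\bar c/2$, we obtain $pc^3\lesssim\delta$, and we set $X_j\gamma=m_j+pc$ and $\omega^2=\sigma_v^2+pc^2$. Otherwise $p\log(2+c)\lesssim\delta$, and we set $X_j\gamma=m_j$ and $\omega=\sigma_v$. In both cases
$$
A_j(1)=\mathrm iX_j\gamma+(1-\omega^2)/2+O_*(\delta).
$$
Thus $|\omega-1|\lesssim\delta$. Also $\sum(X_j\gamma)^2\lesssim1$, the sum being over all but $O_*(1)$ indices. By (2), $|\gamma|\lesssim\delta$.

It remains to prove the tail conditions. We have
$$
P(\xi>b+1/b)\le\int_b^\infty f_{j_0}\le2\bar\Phi(b)+2h_{j_0}^2\lesssim1/n.
$$
When $c\ge1/(2b)$ we have $p\log(2+c)\lesssim\delta$. The gamma density at $u\in[1/b,2b]$ is then at least $pe^{-u/c}/(Cb)$.

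In case (II) it follows that $pe^{-2b}\lesssim P(\xi>b+1/b)$, as required. In case (I) there is nothing to prove if $c\le1/b$, because then $Q(b)=1$. If $c>1/b$, consider the event
$$
\{(1-pc^2)^{1/2}v>1/c,\quad u>b-1/c+2/b\}.
$$
It implies $\xi>b+1/b$, and its probability is
$$
\gtrsim e^{-1/(2c^2)}\,p\,e^{-(b-1/c)/c}=pQ(b)e^{-b^2/2}.
$$
Hence $w(b)\lesssim1$. ∎

## A.3 Expansion of the likelihood

Let $r\phi$ be the density of $\xi$, and put $e_j=(W_j-X_j\gamma)/\omega$. The log-likelihood of the candidate is
$$
\sum\log\{\omega^{-1}\phi(e_j)\}+\sum\log r(e_j). \tag{10}
$$
The first sum is at most the maximized null log-likelihood, with equality at the least squares values of $(\gamma,\omega)$. On $\Omega_K$ those values satisfy $|\gamma|+|\omega-1|\lesssim\delta$, by (7).

**Lemma 2.** *On $\Omega_K$, uniformly over candidates of type (II), $\sum\log r(e_j)\le o(1)$.*

*Proof.* Here $r(y)=\mathbb Ee^{yu-u^2/2}$, so
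$$
r'(y)=\frac1{\Gamma(p)c^p}\int_0^\infty u^pe^{(y-1/c)u-u^2/2}du.
$$
Thus $r'\le CpQ$ on $(-\infty,2b]$, and $r'\ge pQ/C$ on $[b,2b]$. Since $|e_j-W_j|\lesssim\delta$ and $Q\phi\le1$,
$$
\sum|r(e_j)-r(W_j)|\lesssim\delta p\sum Q(W_j)\lesssim\delta pn\to0.
$$
As $\log r\le r-1$, it suffices to bound
$$
\sum\{r(W_j)-1\}=\int r'(y)D(y)\,dy.
$$

The range $y\le0$ contributes $O(pn^\nu)=o(1)$. For $y\ge0$, the logarithmic derivative of $Q\bar\Phi^\nu$ is at least $y-2-\nu(y+1)$. So by (7), the range $[0,B]$ contributes at most $CpQ(b)/b$.

For $y>B$ we have $D=-n\bar\Phi$. On $[b,b+1]$ the logarithmic derivative of $Q\bar\Phi$ is at least $-3$. This range therefore contributes at most $-pQ(b)/C$, which outweighs the preceding term. ∎

For type (I), let $g$ be given by (6), and put
$$
\Lambda_n(p,c)=\sum\log\{1+g(W_j)\}.
$$

**Lemma 3.** *On $\Omega_K$, uniformly over admissible $(p,c)$ and $|\gamma|+|\omega-1|\lesssim\delta$,*
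$$
\sum\log r(e_j)=\Lambda_n(p,c)+o(1).
$$

*Proof.* Let $\psi(z)=-\log(1-z)-z-z^2/2$. The moment generating function of $\xi$ is $\exp\{z^2/2+p\psi(cz)\}$. By Frullani's integral, the two-sided Laplace transform of $g\phi$ is $e^{z^2/2}p\psi(cz)$. In particular $\int y^ig\phi=0$ for $i=0,1,2$.

Put $R=r-1-g$, so that $\int R\phi=0$. For $z=\theta+\mathrm it$ with $\theta<1/c$,
$$
\begin{aligned}
g\phi(y)&=\frac1{2\pi}\int e^{-zy+z^2/2}\,p\psi(cz)\,dt,\\
R\phi(y)&=\frac1{2\pi}\int e^{-zy+z^2/2}\{e^{p\psi(cz)}-1-p\psi(cz)\}\,dt.
\end{aligned} \tag{11}
$$

Suppose that $|\theta|\le2b$ and $\theta\le1/c-1/b$. Then $1-c\theta\ge1/(4b^2)$. Since $\psi'(z)=z^2/(1-z)$, we get
$$
p|\psi(cz)|\lesssim q(1+|t|)^3.
$$
Also
$$
\operatorname{Re}p\psi(cz)\le p\psi(c\theta)+pc^2t^2/2\le o(1)+(1-\eta^2/8)t^2/2.
$$
Now use $|e^\zeta-1-\zeta|\le|\zeta|^2\max(1,e^{\operatorname{Re}\zeta})$. It follows that the two functions in (11), together with their first two derivatives, are respectively
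$$
O_*(qe^{-\theta y+\theta^2/2})\quad\text{and}\quad O_*(q^2e^{-\theta y+\theta^2/2}).
$$

Taking $\theta=\min(y,1/c-1/b)$ gives
$$
g^{(i)}\lesssim w,\qquad R^{(i)}\lesssim qw\qquad(|y|\le2b,\ i=0,1,2). \tag{12}
$$
Taking $\theta=\min(B,1/c-1/b)$ for $y>B$, and $\theta=-B$ for $y<-B$, gives
$$
\int_B^\infty F\phi\lesssim w(b)/n,\qquad\int_{-\infty}^{-B}F\phi\lesssim q/n, \tag{13}
$$
where $F=(1+|y|)(|g|+|g'|+|R|/q)$.

For $|y|\le2b$, the expression in braces in (6) is at least $-Cb^3u^3$. This follows from Taylor's formula when $u\le1/b$, and by dropping the exponential otherwise. Hence $g\ge-Cb^3q$. On $|y|\le B+1/b$ we have $w\lesssim1$, and therefore
$$
r\ge\tfrac12,\qquad(\log r)'=g'+O_*(w^2),\qquad(\log r)''\lesssim w,
$$
$$
\log r=\log(1+g)+R+O_*(qw^2).
$$

By (8), $\sum w(W_j)^2\lesssim1$, and so $\sum w(W_j)\lesssim\sqrt n$. Taylor's formula now yields
$$
\sum\log r(e_j)=\Lambda_n+\sum R(W_j)+\sum(e_j-W_j)g'(W_j)+O_*(\delta).
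$$
Here $e_j-W_j=(\omega^{-1}-1)W_j-\omega^{-1}X_j\gamma$. The functions $R$, $g'$ and $yg'$ all integrate to zero against $\phi$. By (9), (12) and (13), both remaining sums are $O_*(\delta n^{0.002})$. ∎

## A.4 The Gaussian and Poisson parts

Put $\mathrm{He}_3(y)=y^3-3y$ and
$$
Z_n=(6n)^{-1/2}\sum\mathrm{He}_3(W_j),\qquad N_n(t)=\#\{j:n\bar\Phi(W_j)<t\},\qquad\tau=q\sqrt{2n/3}.
$$
Let $y_t$ solve $n\bar\Phi(y_t)=t$.

**Lemma 4.** *On $\Omega_K$, uniformly over admissible $(p,c)$ with $p>0$,*
$$
\Lambda_n=\tau Z_n-\tau^2/2+T_n+o(1+\tau^2), \tag{14}
$$
*where $T_n=0$ if $k<3$. If $k\ge3$, there is a unique $s$ with $y_s>0.9b$ and $g(y_s)=1$, and*
$$
T_n\le CKs^\nu-0.3s. \tag{15}
$$
*Suppose further that $N_n\to N$ almost everywhere, $s\to s_0\in(0,\infty)$ and $k\to k_0\in[3,\infty]$. Then $T_n\to\ell(1-1/k_0,s_0)$ if $k_0<\infty$, and $T_n\to-\infty$ if $k_0=\infty$.*

*Proof.* Since $\int g\phi=0$, we can write $\Lambda_n$ as a sum of terms
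$$
\sum_{W_j\in J}\log\{1+g(W_j)\}-n\int_Jg\phi
$$
over the following zones $J$:

- The *body* is $[-b/8,b/8]$ if $k\le4$, and is empty otherwise.
- The *tail* is $(0.9b,\infty)$ if $k\ge3$, and is empty otherwise.
- The *middle* is the rest of $[-B,B]$.
- The *exterior* is the rest of the line.

*Middle and exterior.* Note that $Q(b)=n^{(1-1/k)_+^2}$ up to powers of $b$. We claim that $V\lesssim n^{-1/64}$ on the middle.

First consider $y\le1/c$. If $k\le4$, then $n\phi w^2\lesssim\phi(b/8)\lesssim n^{-1/64}$. If $k>4$, then $q\lesssim1/Q(b)\lesssim n^{-9/16}$, so $n\phi w^2\lesssim n^{-1/8}$.

By log-convexity, only the right endpoint remains to be checked. If $k<3$, the endpoint is $B$, and there
$$
n\phi w^2\lesssim w(b)^2\lesssim n^{-1+8/9}.
$$
If $k\ge3$, the endpoint is $0.9b$. There
$$
w(0.9b)\lesssim Q(0.9b)/Q(b)\lesssim n^{-0.1(1.9-2/k)}\le n^{-0.12}, \tag{16}
$$
so $n\phi w^2\lesssim n^{0.19-0.24}$. This proves the claim.

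Since $|\log(1+g)-g|\le2g^2$, (8) and (9) show that the middle contributes $O_*(n^{0.002-1/128})=o(1)$. The exterior contains no observations. By (13) it contributes $O_*(q)$ on the left. When $k<3$, it also contributes $O_*(w(b))=O_*(n^{-1/18})$ on the right.

*Body.* If $k>4$, then $\tau\lesssim n^{-1/16}$, and $Z_n=O(1)$ by (7), so the first two terms of (14) are $o(1)$. Suppose $k\le4$. Then $cy\le1/2$ on the body. Taking $\theta=y$ in (11) gives
$$
g(y)=p\,\mathbb E\psi\{c(y+\mathrm iv)\},\qquad v\sim\mathcal N(0,1).
$$
We have $\mathbb E(y+\mathrm iv)^3=\mathrm{He}_3(y)$, and $|\psi'(z)-z^2|\le2|z|^3$ for $\operatorname{Re}z\le1/2$. Therefore $g-q\,\mathrm{He}_3/3$ and its derivative are bounded by $Cqc(1+y^4)$, with $c\le4/b$.

Integrating by parts and using the second bound in (7), we find over the body that
$$
\sum g(W_j)-n\int g\phi=\tau Z_n+o(\tau),\qquad\sum g(W_j)^2=\tau^2\{1+o(1)\}.
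$$
Also $\sup|g|\lesssim q$ there. The body thus contributes $\tau Z_n-\tau^2/2+o(1+\tau^2)$.

*Tail.* Let $k\ge3$. Differentiating (6) gives
$$
g'(y)=p\{(\Phi/\phi)(y-1/c)-c-c^2y\}.
$$
For $y\ge0.8b$ we have $y-1/c\ge y/2$. Integrate from $0.8b$, using (12) for the initial value. Uniformly in $y\ge0.9b$, this gives
$$
g'(y)\sim\sqrt{2\pi}\,pQ(y),\qquad g(y)\sim\frac{\sqrt{2\pi}\,pQ(y)}{y-1/c}. \tag{17}
$$
These relations concern only $g/p$, so they hold for every $p>0$.

Put $G(t)=g(y_t)$ for $0<t\le t_1:=n\bar\Phi(0.9b)$. By (17) and Mills' ratio,
$$
a_n(t):=-\frac{tG'(t)}{G(t)}=\Big(1-\frac1{cy_t}\Big)\{1+o(1)\}\in[0.6,1.1]. \tag{18}
$$
By (12) and (16), $G(t_1)\to0$. Hence $G(s)=1$ has a unique solution, and $G(t)\le(s/t)^{0.6}$ for $t\ge s$.

By (17), $g\phi$ is asymptotically proportional to $e^{-y/c}/(y-1/c)$. Consequently
$$
\int_0^tG=n\int_{y_t}^\infty g\phi\le2cy_t\,tG(t). \tag{19}
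$$

Integration by parts shows that the tail contributes $T_n+o(1)$, where
$$
T_n=\int_0^{t_1}\{N_n(t)-t\}\,a_n(t)\frac{G}{1+G}\frac{dt}t-\int_0^{t_1}\{G-\log(1+G)\}\,dt. \tag{20}
$$
The boundary term at $t_1$ is $O_*(t_1^\nu n^{-0.12})=o(1)$, because $t_1\lesssim n^{0.19}$.

By (7), the first integrand is at most $1.1Kt^{\nu-1}\min\{1,(s/t)^{0.6}\}$ in absolute value. Its integral is therefore at most $CKs^\nu$ in absolute value. The second integral is at least $(1-\log2)s$. This proves (15).

For the last assertion put $a=1-1/k_0$. By (18), $a_n(t)\to a$ and $G(t)\to(s_0/t)^a$ locally uniformly. The first integral in (20) converges by dominated convergence. For $t\ge s$, the second integrand is at most $(s/t)^{1.2}$.

If $k_0<\infty$, the bound (19) tends to $2k_0s_0^at^{1-a}$, which is small for small $t$. So the second integral converges to the subtracted term in (4). If $k_0=\infty$, it diverges by Fatou's lemma, since $1/t$ is not integrable at zero. ∎

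## A.5 Proofs of Theorem 1 and Corollary 1

The pair $(Z_n,N_n)$ converges in law to $(Z,N)$ with independent components. Indeed, $N_n$ is a rescaled uniform sample. Given its points in a bounded interval, the other $W_j$ are independent truncated normal variables and satisfy the central limit theorem. The omitted terms contribute $o_P(1)$ to $Z_n$.

Almost surely $\sup_t|N(t)-t|/t^\nu<\infty$. The argument for (15) then applies to $\ell$, uniformly in $a\in[a_*,1)$. This shows that $\mathcal T<\infty$ and that $\ell(a,s)\to0$ as $s\to0$.

The least $K\ge1$ for which $\Omega_K$ holds is a tight sequence. By passing to subsequences and using Skorokhod's representation, we may assume the following almost surely:

- $Z_n\to Z$, and $N_n\to N$ at continuity points.
- For some $K$ and all large $n$, the event $\Omega_K$, the conclusion of Lemma 1(a) and the bound $\widehat\sigma\ge1/2$ all hold.

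It suffices to show that $LR_n\to\mathcal T$ along each such outcome.

We first record a consequence of (17). If $k\ge3$ is bounded and $s$ stays in a compact subset of $(0,\infty)$, then $g(y_s)=1$ implies
$$
p=n^{-(1-1/k)^2+o(1)},\qquad\tau=n^{1/2-(1-1/k)^2+o(1)}. \tag{21}
$$

*Upper bound.* Choose parameters whose log-likelihood is within $1/n$ of the supremum and at least the null maximum. By Lemma 1 they are of type (I) or (II). If they are of type (II), or if $p=0$, then (10) and Lemma 2 give $LR_n=o(1)$.

Otherwise $0\le LR_n/2\le\Lambda_n+o(1)$ by Lemma 3. By (14) and (15), $\tau$ and $s$ are then bounded. Pass to a subsequence along which $\tau$, $s$ and $k$ converge, allowing $k\to\infty$.

If $k<3$ throughout, or if $s\to0$, then $\limsup LR_n\le Z_+^2\le\mathcal T$. In the remaining case $s\to s_0>0$, and Lemma 4 forces $k\to k_0<\infty$. Put $a=1-1/k_0$. Since $\tau$ is bounded, (21) gives $a\ge a_*$. There are two possibilities.

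- If $a>a_*$, then $\tau\to0$, and $\limsup LR_n\le2\ell(a,s_0)$.
- If $a=a_*$, then $\limsup LR_n\le Z_+^2+2\ell(a_*,s_0)$.

In both cases $\limsup LR_n\le\mathcal T$.

*Lower bound.* Fix $s>0$. For each $k\ge3$ put $c=k/b$, and choose $p$ so that $g(y_s)=1$.

For fixed $a\in(a_*,1)$ take $k=1/(1-a)$. By (17) and (21), the pair $(p,c)$ is admissible and $\tau\to0$. Hence $\Lambda_n\to\ell(a,s)$.

Next fix $\tau_0>0$. The value of $\tau$ is continuous in $k\in[3,4]$. By (21) it tends to infinity at $k=3$ and to zero at $k=4$. So some $k_n$ gives $\tau=\tau_0$, and (21) forces $k_n\to2+\sqrt2$. These pairs are admissible, and
$$
\Lambda_n\to\tau_0Z-\tau_0^2/2+\ell(a_*,s).
$$

In both constructions take $(\gamma,\omega)$ to be the least squares values. Since $pc^2\to0$, the constraint $\sigma_v\ge\eta\widehat\sigma$ holds. By (10) and Lemma 3, $LR_n\ge2\Lambda_n+o(1)$. Taking suprema over $a$, $s$ and $\tau_0$ gives $\liminf LR_n\ge\mathcal T$. This proves Theorem 1. ∎

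*Proof of Corollary 1.* As $s\to0$,
$$
s^{-a}\ell(a,s)\to S_a:=a\int_0^\infty\{N(t)-t\}t^{-a-1}dt.
$$
This is the compensated sum of $t^{-a}$ over the points of $N$. It is therefore a centered, spectrally positive stable variable of index $1/a$. Such a variable has $P(S_a>0)=1-a$ (Zolotarev, 1986).

Hence $\sup_s\ell(a_*,s)>0$ with probability at least $1-a_*$, independently of $Z$. Together with the portmanteau theorem, this gives (a).

For (b), the residual skewness multiplied by $\sqrt{n/6}$ equals $-Z_n+o_P(1)$. The proof above shows that $(LR_n,Z_n)$ converges jointly to $(\mathcal T,Z)$. Apply the portmanteau theorem to the open set $\{\mathcal T>0,\ Z<0\}$.

For (c), repeat the upper bound. Now $k\to\infty$ for type (I). So $\tau\to0$, and $\limsup T_n\le0$ by Lemma 4. ∎

## A.6 Proof of Theorem 2

Put $\xi_j=-(\varepsilon_j-\mathbb E\varepsilon_j)$, and let $f_n$ be its density.

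(a) The fourth moment $3+6p_nc_n^4$ is bounded. Thus $\widehat\sigma^2=1+O_P(\delta)$, and the true parameter satisfies the constraint in (3) with probability tending to one.

Let $\Pi$ be the projection onto the column space of the design. The maximized null log-likelihood exceeds $\sum\log\phi(\xi_j)$ by
$$
\tfrac n2(\widehat\sigma^2-1-\log\widehat\sigma^2)+\tfrac12|\Pi\xi|^2=O_P(1).
$$
With $H_n^2=\int(\sqrt{f_n}-\sqrt\phi)^2$, Markov's inequality gives
$$
P\Big\{\sum\log(f_n/\phi)(\xi_j)\le nH_n^2/2\Big\}\le e^{nH_n^2/4}(1-H_n^2/2)^n\le e^{-nH_n^2/4}.
$$
So $LR_n\to\infty$ in probability if $nH_n^2\to\infty$. The critical values are bounded by Theorem 1, so the power tends to one.

Conversely, if the power tends to one at every level, a diagonal argument gives tests with both error probabilities tending to zero. The existence of such tests forces the affinity $(1-H_n^2/2)^n$ to tend to zero. This means $nH_n^2\to\infty$.

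(b) Take $\bar c\ge2\sup c_n$. We have $q=n^{-\varrho+o(1)}$ and $Q(b)=n^{(1-1/k)_+^2+o(1)}$, where $1/k$ is read as 0 for constant $c_n$.

If $nH_n^2$ is bounded along a subsequence, Lemma 1(b) shows that $(p_n,c_n)$ is admissible along it. This is impossible for $\varrho<\varrho_*$, so consistency follows from (a).

For $\varrho>\varrho_*$ the pair is admissible, and both $\tau$ and $w(b)$ tend to zero polynomially. When the tail zone is present, $G(1)=g(b)\lesssim w(b)$, so $s\to0$ by (18). The first integral in (20) then tends to zero. By (18) and (19), the second is at most $2cb\,G(1)+CG(1)^2$, which also tends to zero.

By Lemmas 3 and 4, $\sum\log(f_n/\phi)(W_j)\to0$ in probability under the null. The total variation distance between the two sample laws therefore tends to zero.

(c) The cumulant of $\xi_j$ of order $m\ge3$ is $(m-1)!\,p_nc_n^m=o(\delta)$. By Lyapunov's theorem, $(6n)^{-1/2}\sum\mathrm{He}_3(\xi_j)$ is asymptotically standard normal. Expanding the cubes of the residuals and using (2) shows that the normalized residual skewness is the negative of this quantity plus $o_P(1)$. It thus has the same limit as under the null. ∎

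## A.7 Proof of Theorem 3

We adapt the argument of Hartigan (1985). The null family is regular at interior points (DuMouchel, 1973): the maximum likelihood estimator is $\sqrt n$-consistent, and the log-likelihood has the usual quadratic expansion. The maximized null log-likelihood therefore exceeds its value at the truth by $O_P(1)$. It suffices to show that the gain from varying $(p,c)$ alone diverges.

Let $f$ be the true stable density of $W_j=\beta-Y_j$. It satisfies $f\asymp(1+|y|)^{-1-\alpha}$ and $|f'|\le Cf$ (Zolotarev, 1986). Hence
$$
|f(y-u)/f(y)-1|\le Cu(1+u)^\alpha\qquad(u>0).
$$
For each fixed $c$, the function
$$
U_c(y)=\int_0^\infty\Big\{\frac{f(y-u)}{f(y)}-1\Big\}e^{-u/c}\frac{du}u
$$
is therefore bounded and has mean zero. By dominated convergence, the density ratio of the alternative is $1+pU_c+o(p)$ as $p\to0$, uniformly in $y$.

Let $\|\cdot\|$ be the norm of $L^2(f)$. At $p=1/(\sqrt n\|U_c\|)$ the log-likelihood gain is
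$$
n^{-1/2}\sum U_c(W_j)/\|U_c\|-\tfrac12+o_P(1). \tag{22}
$$

Now let $c\to\infty$. For $y\in[c,2c]$, the range $|u-y|\le1$ gives
$$
f(y)U_c(y)\ge(Cc)^{-1}-Cf(y)\log c.
$$
Thus $\|U_c\|^2\ge c^\alpha/C$. On each bounded interval, however, $U_c=O(\log c)$. So $U_c/\|U_c\|$ tends weakly to zero in $L^2(f)$.

For any $m$ we can therefore choose $c_1,\dots,c_m$ whose scores have arbitrarily small pairwise correlations. By the central limit theorem, the maximum of (22) over these values has a limit law arbitrarily close to that of $\max_{i\le m}Z_i-\frac12$, where the $Z_i$ are independent standard normal variables. Letting $m\to\infty$ completes the proof. ∎
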